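\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}

\title{On Gradient-Norm PAC-Bayesian Bounds\\ without Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PAC-Bayesian bound need not assume a bounded or Lipschitz loss. Gat, Adi, Schwing and Hazan showed that, for Gaussian class-conditional data and a label-balanced loss, it suffices to bound the average loss and the average squared norm of its input gradient. Their proof uses the Herbst argument, a decomposition of entropy and the Gaussian log-Sobolev inequality. We give a short proof that uses none of these. Taylor's formula reduces the problem to the variance of the loss, which we bound using Cauchy--Schwarz and Pythagoras. The proof is self-contained, needs a weaker balance assumption, and gives a bound that is never larger than the original.
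\end{abstract}

\section{Introduction}

Deep nets are usually trained with unbounded losses, and their Lipschitz constants are large and hard to compute. This motivates generalization bounds that depend on the average behavior of the loss. \citet{gat} proved such a bound for Gaussian class-conditional data with variances at most $\sigma^2$ and a loss that is balanced across labels. Their main result (Theorem~3.5 there) assumes that every model has risk at most $b$ and mean squared input-gradient norm at most $g$. For $m$ samples and $0<\lambda\le m$, it states that with probability at least $1-\delta$ every posterior $q$ satisfies
\begin{equation}\label{eq:original}
\E_{w\sim q}[L_D(w)]\le \E_{w\sim q}[L_S(w)]+\frac{\frac{\lambda^2e^{b}g\sigma^2}{2m}+KL(q\|p)+\log(1/\delta)}{\lambda}.
\end{equation}

The original proof writes a log-moment generating function as an integral of entropies, splits each entropy over the labels, and applies the log-Sobolev inequality (LSI). This produces an exponentially weighted gradient norm. The weight is then discarded, at the price of the factor $e^b$.

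In this work, we pay that price at the start. A nonnegative loss cannot fall more than $b$ below its mean, so Taylor's formula bounds the moment generating function in terms of the variance (Lemma~\ref{lem:taylor}). What remains is a Gaussian Poincar\'e inequality, which we derive from a one-dimensional integral (Lemmas~\ref{lem:one} and~\ref{lem:var}). Both tools are classical, and \citet{haddouche} have already used Poincar\'e inequalities to obtain a different gradient-norm bound. Our observation is that these tools give \eqref{eq:original} in full, including its constant.

\medskip\noindent\textbf{Our contributions:} (1) We give an elementary proof of \eqref{eq:original}, with no appeal to an outside concentration or functional inequality (Theorem~\ref{thm:main}). (2) The same proof replaces $e^b$ by $e^{\lambda b/m}$, allows every $\lambda>0$, and requires only that the \emph{mean} loss be the same for all labels. (3) We recover the other two theorems of \citet{gat} without the LSI (Theorems~\ref{thm:linear} and~\ref{thm:local}). These three theorems carry the same numbers as their counterparts in that paper.

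\section{Background}

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be drawn i.i.d.\ from a distribution $D$ over inputs $x\in\R^d$ and discrete labels $y$. A model $w$ has a measurable loss $\ell(w,x,y)\ge0$, a finite risk $L_D(w)=\E_D\ell(w,x,y)$, and an empirical risk $L_S(w)=\frac1m\sum_i\ell(w,x_i,y_i)$. The original proof of \eqref{eq:original} also uses nonnegativity. We take $\ell$ to be locally Lipschitz in $x$, which covers smooth losses as well as ReLU nets.

\subsection{PAC-Bayesian bounds}

Fix a prior $p$ that does not depend on $S$, and define the complexity term
\[
C(\lambda,p)\triangleq\log\E_{w\sim p}\E_{S\sim D^m}\big[e^{\lambda(L_D(w)-L_S(w))}\big].
\]
Like \citet{gat}, we use the standard change of measure. We include its proof.

\begin{theorem}[\citet{alquier}]\label{thm:pb}
Let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior $q$ satisfies
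\[
\E_{w\sim q}[L_D(w)]\le\E_{w\sim q}[L_S(w)]+\frac{C(\lambda,p)+KL(q\|p)+\log(1/\delta)}{\lambda}.
\]
\end{theorem}
\begin{proof}
We may assume that $K=C(\lambda,p)+\log(1/\delta)$ is finite. Put $h=\lambda(L_D-L_S)-K$. Then $\E_S\E_pe^h=\delta$, so by Markov's inequality $\E_pe^h\le1$ with probability at least $1-\delta$. On this event, take any $q$ with finite $KL(q\|p)$ and let $r=dq/dp$. The inequality $u\le e^u-1$ at $u=h-\log r$ reads
\[
\lambda L_D\le\lambda L_S+K+\log r+(e^h/r-1)\qquad q\text{-almost surely}.
\]
Average over $q$ and use $\E_q[e^h/r]\le\E_pe^h\le1$.
\end{proof}

\subsection{Gaussian data and balanced losses}\label{sec:setting}

Throughout, we use the data model of \citet{gat}: given the label, the coordinates of $x$ are independent Gaussians. Equivalently,
\[
x=\mu_y+\sigma_y\cdot z,\qquad z\sim\mathcal N(0,I_d)\text{ independent of }y,
\]
where the product is element-wise. With $\sigma$ an upper bound on all the standard deviations $\sigma_{y,j}$, define
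\begin{equation}\label{eq:G}
G(w)\triangleq\E_D\|\sigma_y\cdot\nabla_x\ell(w,x,y)\|^2\le\sigma^2\E_D\|\nabla_x\ell(w,x,y)\|^2 .
\end{equation}
Coordinates with $\sigma_{y,j}=0$ contribute zero to $G$. In the final bounds of \citet{gat}, the scalar factor $\sigma^2$ of \eqref{eq:G} is written $\sigma_y^2$.

We call the loss \emph{balanced in mean} if
\begin{equation}\label{eq:balance}
\E[\ell(w,x,y)\mid y]=L_D(w)\qquad\text{for all }w\text{ and }y.
\end{equation}
The balance condition of \citet[Lemma~3.3]{gat} requires that $\E[e^{-\alpha\ell}\mid y]$ not depend on $y$, where $\alpha$ ranges over $(0,\lambda/m)$. It implies \eqref{eq:balance} by monotone convergence, since $(1-e^{-\alpha\ell})/\alpha$ increases to $\ell$ as $\alpha\downarrow0$.

\section{PAC-Bayesian bounds without log-Sobolev inequalities}

We bound the complexity term in two steps, first by the variance of the loss and then by its gradient.

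\medskip\noindent\textbf{1) From the exponential moment to the variance:} This step is a crude form of the estimate of \citet{bennett}. It uses neither Gaussianity nor balance.

\begin{lemma}\label{lem:taylor}
For every $w$ and every $\lambda>0$,
\[
\log\E_{S\sim D^m}\big[e^{\lambda(L_D(w)-L_S(w))}\big]\le\frac{\lambda^2}{2m}\,e^{\lambda L_D(w)/m}\Var_D[\ell(w,x,y)].
\]
\end{lemma}
\begin{proof}
Write $t=\lambda/m$, $L=L_D(w)$ and $U=t(L-\ell(w,x,y))$. Both $0$ and $U$ are at most $tL$, so Taylor's formula gives $e^U\le1+U+\frac12e^{tL}U^2$. Since the samples are independent and $\E U=0$, the left side of the lemma equals
\[
m\log\E e^U\le m(\E e^U-1)\le\tfrac12\,mt^2e^{tL}\Var_D[\ell].\qedhere
\]
\end{proof}

\noindent\textbf{2) From the variance to the gradient:} We first bound the effect of setting one Gaussian coordinate to zero. This is the Cauchy--Schwarz proof of the inequality of \citet{chernoff}; see \citet{chen} and \citet{cacoullos}.

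\begin{lemma}\label{lem:one}
If $h:\R\to\R$ is locally Lipschitz and $Z\sim\mathcal N(0,1)$, then $\E[(h(Z)-h(0))^2]\le\E[h'(Z)^2]$.
\end{lemma}
\begin{proof}
The density $\varphi$ of $Z$ satisfies $\int_u^\infty s\varphi(s)\,ds=\varphi(u)$. Applying Cauchy--Schwarz to $h(s)-h(0)=\int_0^sh'(u)\,du$ and exchanging the order of integration gives
\[
\int_0^\infty(h(s)-h(0))^2\varphi(s)\,ds\le\int_0^\infty s\varphi(s)\int_0^sh'(u)^2\,du\,ds=\int_0^\infty h'(u)^2\varphi(u)\,du.
\]
Add the same inequality for $s\mapsto h(-s)$.
\end{proof}

To add up the coordinates, we use the martingale proof of the inequality of \citet{efron}; see \citet[Section~3.1]{blm}. Fix $w$ and set
\[
F(y,z)=\ell(w,\mu_y+\sigma_y\cdot z,y),\qquad P_j=\E[\,\cdot\mid y,z_1,\dots,z_j],\qquad\Delta_j=P_j-P_{j-1}.
\]
We have $P_dF=F$, and \eqref{eq:balance} says that $P_0F=L_D(w)$. For a loss that is balanced in mean, telescoping therefore gives
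\begin{equation}\label{eq:telescope}
F-L_D(w)=\sum_{j=1}^d\Delta_jF.
\end{equation}

\begin{lemma}\label{lem:var}
If the loss is balanced in mean, then $\Var_D[\ell(w,x,y)]\le G(w)$ for every $w$.
\end{lemma}
\begin{proof}
We may assume $G(w)<\infty$. Let $F_j$ be $F$ with $z_j$ set to zero. Lemma~\ref{lem:one}, applied to $z_j$ with the other variables fixed, gives
\[
\sum_j\E[(F-F_j)^2]\le\sum_j\E[(\partial_{z_j}F)^2]=G(w).
\]
In particular, $F_j$ is integrable. It does not involve $z_j$, so $\Delta_jF_j=0$ and $\Delta_jF=\Delta_j(F-F_j)$. The $P_j$ are orthogonal projections onto nested subspaces of $L^2$, so the $\Delta_j$ are orthogonal projections with mutually orthogonal ranges. By \eqref{eq:telescope} and Pythagoras,
\[
\Var[F]=\sum_j\E\big[(\Delta_j(F-F_j))^2\big]\le\sum_j\E[(F-F_j)^2]\le G(w).\qedhere
\]
\end{proof}

The main theorem now follows by substitution, which we carry out in Section~\ref{sec:nonlinear}. It does not depend on Section~\ref{sec:linear}.

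\subsection{Linear models}\label{sec:linear}

For linear models with a Lipschitz loss, \citet{gat} give a bound with no exponential factor. We obtain it from \eqref{eq:telescope} by the symmetrization argument of \citet{kontorovich}.

\begin{theorem}\label{thm:linear}
Let $\ell(w,x,y)=\hat\ell(Wx,y)$ be balanced in mean, where $W\in\R^{k\times d}$ and each $\hat\ell(\cdot,y)$ is $g$-Lipschitz. Let the entries of $W$ be i.i.d.\ $\mathcal N(0,\sigma_p^2)$ under $p$. Let $0<\lambda\le\sqrt m/(4g\sigma_p\sigma)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior $q$ satisfies
\[
\E_{w\sim q}[L_D(w)]\le\E_{w\sim q}[L_S(w)]+\frac{kd\log\sqrt{4/3}+KL(q\|p)+\log(1/\delta)}{\lambda}.
\]
\end{theorem}
\begin{proof}
Let $W_j$ be the $j$th column of $W$, and put $c_j=g\sigma\|W_j\|$ and $t=\lambda/m$. The function $F$ is $c_j$-Lipschitz in $z_j$. Hence, given $y,z_1,\dots,z_{j-1}$, we have $\Delta_jF=h(z_j)$ for a $c_j$-Lipschitz function $h$ of mean zero. For independent standard Gaussians $Z,Z'$, Jensen's inequality and symmetry give
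\[
\E e^{-th(Z)}\le\E e^{t(h(Z')-h(Z))}=\E\cosh\big(t(h(Z')-h(Z))\big)\le\E\cosh\big(tc_j(Z'-Z)\big)=e^{t^2c_j^2}.
\]
Using \eqref{eq:telescope} and integrating out $z_d,\dots,z_1$ in turn, we get $\E e^{t(L_D(w)-F)}\le e^{t^2\sum_jc_j^2}$. Set $a=\lambda^2g^2\sigma^2/m$, so that $a\sigma_p^2\le1/16$. By independence of the samples,
\[
C(\lambda,p)\le\log\E_{w\sim p}e^{a\sum_j\|W_j\|^2}=-\frac{kd}2\log(1-2a\sigma_p^2)\le kd\log\sqrt{8/7}.
\]
Since $8/7<4/3$, Theorem~\ref{thm:pb} gives the claim.
\end{proof}

\subsection{Non-linear models}\label{sec:nonlinear}

We now return to general models and prove the main theorem.

\begin{theorem}\label{thm:main}
Let the loss be balanced in mean, with $\E_D\ell(w,x,y)\le b$ and $\E_D\|\nabla_x\ell(w,x,y)\|^2\le g$ for all $w$. Let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior $q$ satisfies
\[
\E_{w\sim q}[L_D(w)]\le\E_{w\sim q}[L_S(w)]+\frac{\frac{\lambda^2e^{\lambda b/m}g\sigma^2}{2m}+KL(q\|p)+\log(1/\delta)}{\lambda}.
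\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:var} and \eqref{eq:G} give $\Var_D[\ell(w,x,y)]\le g\sigma^2$ for all $w$. Lemma~\ref{lem:taylor} then gives $C(\lambda,p)\le\lambda^2e^{\lambda b/m}g\sigma^2/(2m)$. Apply Theorem~\ref{thm:pb}.
\end{proof}

By Section~\ref{sec:setting}, the hypotheses of \citet{gat} imply ours, and $e^{\lambda b/m}\le e^b$ whenever $\lambda\le m$. Thus Theorem~\ref{thm:main} contains \eqref{eq:original} on its whole range. For the common choice $\lambda=\sqrt m$, our factor is $e^{b/\sqrt m}$, which tends to one.

Keeping the dependence on $w$ removes the need for the global constants $b$ and $g$.

\begin{theorem}\label{thm:local}
If the loss is balanced in mean, then for every $\lambda>0$,
\begin{equation}\label{eq:local}
C(\lambda,p)\le\log\E_{w\sim p}\exp\left(\frac{\lambda^2e^{\lambda L_D(w)/m}\,\sigma^2\E_D\|\nabla_x\ell(w,x,y)\|^2}{2m}\right).
\end{equation}
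\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:var} and \eqref{eq:G} into Lemma~\ref{lem:taylor}, exponentiate, and average over $w\sim p$.
\end{proof}

For $\lambda\le m$, bounding $e^{\lambda L_D(w)/m}$ by $e^{L_D(w)}$ gives Theorem~3.6 of \citet{gat}.

\section{Comparison and examples}\label{sec:examples}

\noindent\textbf{Comparison to the original proof:} Both proofs end with Theorem~\ref{thm:pb}. Table~\ref{tab:compare} lists their remaining steps. The saving persists if each proof may quote its Gaussian inequality from a textbook. Ours then consists of Lemma~\ref{lem:taylor} and the Poincar\'e inequality within each class. The original still needs the Herbst identity, the entropy decomposition and the removal of the weight.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs of \eqref{eq:original}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{gat} & This paper\\
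\midrule
Exponential moment & Herbst identity & Taylor's formula\\
Labels & Entropy decomposition & $P_0F=L_D(w)$\\
One coordinate & Two-point LSI, tensorization, central limit theorem & Cauchy--Schwarz\\
$d$ coordinates & Tensorization of entropy & Pythagoras\\
Exponential weight & Monotonicity and Jensen's inequality & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent The following two examples use one label, standard Gaussian inputs, a single model, and $\lambda=m=1$.

\medskip\noindent\textbf{The variance bound is necessary:} Take $\ell=\varepsilon f$ with $f\ge0$ smooth and bounded. As $\varepsilon\to0$, the complexity term is $\frac12\varepsilon^2\Var[f]+O(\varepsilon^3)$. Both \eqref{eq:local} and its original version bound it by $\frac12\varepsilon^2e^{\varepsilon\E f}\E\|\nabla f\|^2$. In the limit, $\Var[f]\le\E\|\nabla f\|^2$. So any proof of this bound on the complexity term also proves the Gaussian Poincar\'e inequality with its optimal constant.

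\medskip\noindent\textbf{The exponential factor is necessary:} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For large $b$, choose $a$ with $\Pr(x>a+1)=e^{-b}$, and let $\ell=b\chi(x-a)$. Since $\log\Pr(x>a)=-a^2/2+O(\log a)$, we have $\Pr(x>a)=e^{-b+O(\sqrt b)}$. Hence $L_D=b-o(1)$ and $G\le e^{-b+O(\sqrt b)}$. On the other hand,
\[
\E e^{L_D-\ell}\ge e^{L_D-b}\Pr(x\le a)+e^{L_D}\Pr(x>a+1)\longrightarrow2.
\]
The ratio of the complexity term to $G$ is therefore at least $e^{b-O(\sqrt b)}$.

\section{Related work}

The gradient-norm bounds studied here are due to \citet{gat}, who derived them from the LSI of \citet{gross}. The closest later work is that of \citet[Section~3.1]{haddouche}. They combine a second-moment PAC-Bayesian bound with Poincar\'e inequalities, and they note, in comparing with \citet{gat}, that a Poincar\'e assumption on the data is weaker than an LSI. Their input-gradient bound requires a Poincar\'e inequality for the posterior and for the whole data distribution. It also contains a parameter-gradient term and multiplies the empirical risk by a factor larger than one, so it does not give \eqref{eq:original}. In contrast, we center the loss and condition on the label. Our bound then holds for all posteriors and does not depend on how far apart the classes lie. \citet{casado} also obtain input-gradient bounds, starting from an assumed gradient bound on the log-moment generating function. Here, proving such a bound is the main task.

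Variance-based PAC-Bayesian inequalities for bounded losses were developed by \citet{seldin} and \citet{wu}. For nonnegative unbounded losses, \citet[Appendix~E]{rivasplata} use the uncentered second moment. Lemma~\ref{lem:taylor} belongs to this family. We need the centered form because a gradient cannot control the second moment of a constant loss.

Lemma~\ref{lem:var} is the classical Gaussian Poincar\'e inequality, applied within each class. \citet{chernoff} proved its one-dimensional form with Hermite polynomials. \citet{chen} gave a Cauchy--Schwarz proof and a multivariate version, and \citet{cacoullos} extended the method to other distributions. We claim no novelty for the three lemmas individually.

\section{Discussion and future work}

The on-average bound of \citet{gat} follows from two facts: the loss is bounded below, and its variance is controlled by its gradient. Their intermediate Lemma~3.3, which retains the exponentially weighted gradient norm, is a different estimate. We neither use it nor reprove it.

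The proof also shows the cost of dropping balance. Without \eqref{eq:balance}, the sum in \eqref{eq:telescope} gains the term $P_0F-L_D(w)$, which is orthogonal to the others. Lemma~\ref{lem:var} then holds with $G(w)+\Var[\E[\ell\mid y]]$ in place of $G(w)$. Both terms are population quantities. It would be useful to find mild conditions under which they can be replaced by their values on the training set.

\end{document}
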